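\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{defnt}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\K}[1]{\ensuremath{(\mathrm{K}_{#1})}}
\newcommand{\Or}[1]{\ensuremath{(\mathrm{O}_{#1})}}

\title{Which Linear Systems Admit a Decomposable Quadratic Cost?}
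\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tsakiris and Tarraf studied when a dynamic programming (DP) problem with linear dynamics and an additive state cost splits into independent subproblems on given invariant subspaces. For an invertible state matrix, the answer does not depend on the cost, the horizon or the discount factor. For a singular one, all three matter. We determine which real systems are decomposed by \emph{some} positive definite quadratic cost, and show that allowing every cost with a nondegenerate minimum gives the same answers.

A cost that works for long horizons exists iff, in each subspace, the shared inputs enlarge neither the set of states that can be steered to the origin in one step nor the set that can be steered there eventually. For a stabilizable system, a cost that works for infinitely many discount factors exists iff, in each subspace, the shared inputs never shorten the minimum time to the origin. Decomposability at every horizon lies strictly between these two conditions. We characterize it by a condition on feedback, which becomes a rank test when there is one shared input.

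For a fixed quadratic cost, all horizons from a sharp dimensional threshold onward behave alike. If the system is stabilizable, the discount factors that work form either a finite set or the whole interval $(0,1)$.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

A large DP problem \cite{Bertsekas} becomes much easier when it is a sum of small ones. Tsakiris and Tarraf \cite{TT} considered a system $x_{t+1}=Ax_t+Bu_t$ whose state-space is a direct sum of $A$-invariant subspaces, or \emph{blocks}, with a state cost that is additive over the blocks. The blocks then interact only through the inputs that they share. They introduced two notions of exact decomposition. They proved that the first holds whenever the range of $B$ splits along the blocks, and that this range condition is necessary when $A$ is invertible.

When $A$ is singular, the range condition is no longer necessary, and the exact criteria of \cite{TT} refer to the solution of the full problem. The singular case is a common one. Since the cost depends only on the state, an input is penalized by storing it in the state, and doing so makes $A$ singular. Input delays have the same effect. We therefore ask which systems can be decomposed by a suitable cost, and how the answer depends on the horizon and the discount factor.

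Several lines of work are related. McCurdy, Collins and Jensen \cite{MCJ} give conditions on the parameters of a continuous-time regulator problem under which its optimal gain is completely decentralized. Inverse optimal control \cite{Kalman,ZB} seeks a cost that makes one prescribed gain optimal, and we borrow its telescoping costs. In our problem only part of the control is prescribed, but a single cost must serve many horizons or discount factors. We also use the constant directions of the Riccati recursion \cite{Rappaport,GK,CA,FN}, and the idea that exponentially growing weights force fast decay \cite{AM}. To our knowledge, the existence question has not been considered before.

We work over the reals, with costs that are positive definite and quadratic to leading order at the origin. We obtain rank tests for the existence of a cost that decomposes the problem at long horizons and, for stabilizable systems, at infinitely many discount factors. Both tests compare the states that can be steered to the origin with and without the shared inputs, and both reduce to the range condition when $A$ is invertible. We also characterize the systems that can be decomposed at all horizons up to a given one. For quadratic costs we find the sharp threshold beyond which the horizon is irrelevant, and we show that the two notions of \cite{TT} coincide (assuming stabilizability in the discounted case).

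Section \ref{Sec:Setup} states the problem, and Section \ref{Sec:Inputs} introduces the objects in terms of which it is solved. The results are stated in Section \ref{Sec:MainResults} and proved in Section \ref{Sec:Derivation}. Section \ref{Sec:Examples} contains examples, and Section \ref{Sec:Future} lists what remains open.

{\it Notation:} A quadratic form $V(z)$, its symmetric bilinear form $V(z,\tilde z)$ and its matrix are denoted by the same letter. For subspaces $\cL$ and $\cY$, $V(\cL,\cY)=0$ means that they are $V$-orthogonal. A prime denotes transposition, and $|\cdot|$ is a fixed Euclidean norm on the space at hand. For a subspace $\cS$ we write $\cR_t(\cS)=\cS+A\cS+\dots+A^{t-1}\cS$. The \emph{Fitting decomposition} of a linear map $\Phi$ on a space $\cZ$ of dimension at most $d$ is $\cZ=\ker\Phi^d\oplus\Phi^d\cZ$. The map $\Phi$ is bijective on the second summand.

\section{Problem Setup \& Statement}
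\label{Sec:Setup}

\subsection{Setup}

By the \emph{system} we mean the dynamics
\[
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\cX=\mathbb{R}^n,
\]
together with a fixed splitting $\cX=\cX_1\oplus\dots\oplus\cX_r$ into $A$-invariant blocks, with projections $\rho_i$. Let $\cB$ be the range of $B$. We exclude the trivial case $\cB=\cX$.

\begin{defnt}
A \emph{cost} is a function $g:\cX\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $g(x)=\sum_i g(\rho_ix)$. It is \emph{quadratic} if it is a quadratic form, necessarily positive definite. It is \emph{nondegenerate} if $\inf_{|x|\ge\eta}g(x)>0$ for every $\eta>0$ and
\[
g(x)=q(x)+o(|x|^2)\qquad (x\to0)
\]
for a positive definite quadratic form $q$, called its \emph{quadratic part}.
\end{defnt}

For instance, every convex $C^2$ cost with a positive definite Hessian at $0$ is nondegenerate.

For a subspace $\cS$, an \emph{$\cS$-trajectory} is a sequence with $x_{t+1}-Ax_t\in\cS$ for all $t$. Its total cost is $\sum_{t=0}^Tg(x_t)$ at \emph{horizon} $T\ge1$, and $\sum_{t\ge0}\alpha^tg(x_t)$ at \emph{discount factor} $\alpha\in(0,1)$. In either case, $J^*(x)$ is the infimum of the total cost over the $\cB$-trajectories starting at $x$.

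\subsection{Notions of Decomposition}

Put
\[
\cB_i=\cB\cap\cX_i,\qquad \cW_i=\rho_i\cB\supseteq\cB_i .
\]
The elements of $\cB_i$ are the \emph{private} inputs of block $i$. The space $\cW_i$ also contains the effect on that block of the \emph{shared} inputs. The range condition of \cite{TT} says that $\cW_i=\cB_i$ for all $i$.

For $x\in\cX_i$, let $\bar J_i^*(x)$ and $J_i^*(x)$ be the infima of the total cost over the $\cB_i$-trajectories and the $\cW_i$-trajectories from $x$. These are the values of the \emph{restricted} and \emph{projected} subproblems of \cite{TT}. The components of a $\cB$-trajectory are $\cW_i$-trajectories, and a sum of $\cB_i$-trajectories is a $\cB$-trajectory. Hence
\begin{equation}
\label{Eq:Sandwich}
\sum_iJ_i^*(\rho_ix)\le J^*(x)\le\sum_i\bar J_i^*(\rho_ix).
\end{equation}

\begin{defnt}
\label{Def:Decomp}
A cost \emph{decomposes the system} at a given horizon or discount factor if the right inequality in (\ref{Eq:Sandwich}) is an equality for every $x$.
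\end{defnt}

This is \cite[Definition 1]{TT}. That definition also asks that sums of optimal policies of the restricted subproblems be optimal, which follows from the equality. The \emph{second notion} \cite[Definition 2]{TT} asks for equality on the left of (\ref{Eq:Sandwich}). It also asks that, for any optimal inputs $u_{i,t}$ of the projected subproblems, some optimal input $u_t$ of the full problem satisfy $Bu_t=\sum_i\rho_iBu_{i,t}$ for all $t$.

\subsection{Problem Statement}

{\bf Given only the system, is there a nondegenerate cost that decomposes it? How does the answer change with the set of horizons or discount factors that the cost must serve?}

\section{Private and Shared Inputs}
\label{Sec:Inputs}

\subsection{Steering to the Origin}

For $t\ge1$, consider the condition
\begin{equation}
A^t\cX_i\cap\cR_t(\cW_i)\subseteq\cR_t(\cB_i)\quad\text{for all }i. \tag{$\mathrm{K}_t$}
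\end{equation}
It says that a state of $\cX_i$ which can be steered to $0$ in $t$ steps with inputs in $\cW_i$ can also be steered there in $t$ steps with private inputs. It is checked by computing ranks, and for $t\ge n$ it is equivalent to \K{n}. When $A$ is invertible, \K{1} is the range condition, which implies every \K{t}.

\subsection{Private Closed-Loop Maps}

Private inputs move the next state freely within its coset modulo $\cB_i$. Let $\cZ_i=\cX_i/\cB_i$, let $E_i:\cX_i\to\cZ_i$ be the quotient map, and put
\[
F_i=E_iA|_{\cX_i},\qquad \cY_i=F_i\cX_i,\qquad \cL_i=E_i\cW_i,\qquad d=\max_i\dim\cZ_i\ge1 .
\]
Thus $\cY_i$ consists of the cosets produced by the dynamics, and $\cL_i$ of those produced by the shared inputs.

A linear right inverse $\Pi$ of $E_i$ defines the private feedback $x_{t+1}=\Pi F_ix_t$. Under it, the coset $F_ix_t$ evolves by the map $\Phi=F_i\Pi:\cZ_i\to\cY_i\subseteq\cZ_i$. We call any such $\Phi$ a \emph{private closed-loop map} of block $i$.

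\section{Main Results}
\label{Sec:MainResults}

The first two statements reduce the problem to quadratic costs and to one notion of decomposition. In both, $(A,B)$ is assumed stabilizable in the discounted case.

\begin{lemma}
\label{Lemma:Hessian}
If a nondegenerate cost decomposes the system at a given horizon or discount factor, then so does its quadratic part.
\end{lemma}

\begin{lemma}
\label{Lemma:Notions}
For a quadratic cost, the two notions of decomposition are equivalent at each horizon and at each discount factor.
\end{lemma}

Next we describe how decomposition by a fixed quadratic cost depends on these parameters.

\begin{thm}
\label{Thm:Fixed}
Let $g$ be a quadratic cost.
\begin{enumerate}[(a)]
\item If $g$ decomposes the system at one horizon $T\ge d$, then it does so at every horizon $T\ge d$.
\item If $(A,B)$ is stabilizable and $g$ decomposes the system at infinitely many discount factors, then it does so at every discount factor.
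\end{enumerate}
\end{thm}

With Proposition \ref{Prop:Orth} below, part (a) shows that $d$ steps of the Riccati recursions of the subproblems settle all horizons. Every finite or cofinite set of horizons occurs, as does every finite set of discount factors (Example \ref{Ex:Sets}). The threshold $d$ cannot be lowered (Example \ref{Ex:Sharp}).

We now answer the existence question for long horizons, and then for varying discount factors.

\begin{thm}
\label{Thm:Long}
The following are equivalent:
\begin{enumerate}[(a)]
\item Some nondegenerate cost decomposes the system at some horizon $T\ge d$.
\item Some quadratic cost decomposes the system at every horizon $T\ge d$.
\item Conditions \K{1} and \K{n} hold.
\end{enumerate}
\end{thm}

\begin{thm}
\label{Thm:Discount}
Let $(A,B)$ be stabilizable. The following are equivalent:
\begin{enumerate}[(a)]
\item Some nondegenerate cost decomposes the system at infinitely many discount factors.
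\item Some quadratic cost decomposes the system at every discount factor and every horizon.
\item Conditions $\K{1},\K{2},\dots,\K{n}$ all hold. That is, in each block, the minimum time to the origin from every state is the same for inputs in $\cW_i$ as for inputs in $\cB_i$.
\end{enumerate}
\end{thm}

A backward DP recursion passes through all shorter horizons. It is therefore natural to ask for a cost that serves them too.

\begin{thm}
\label{Thm:Short}
For each $T\ge1$, the following are equivalent:
\begin{enumerate}[(a)]
\item Some nondegenerate cost decomposes the system at each of the horizons $1,\dots,T$.
\item Some quadratic cost does so.
\item Each block $i$ has a private closed-loop map $\Phi$ such that
\begin{equation}
\label{Eq:Heads}
\Phi^t\cL_i\cap\Phi^t\cY_i=\{0\},\qquad 0\le t<T .
\end{equation}
\end{enumerate}
For $T=d$, these hold iff some quadratic cost decomposes the system at every horizon.
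\end{thm}

The quantifier over $\Phi$ can be removed when $\dim\cL_i\le1$ for all $i$. This covers the case of one shared input, where $\oplus_i\cB_i$ has codimension one in $\cB$. For each block with $\dim\cL_i=1$, pick $w_i\in\cW_i\setminus\cB_i$ and put
\begin{align*}
a_i&=\min\{t\ge0: A^tw_i\in A^{t+1}\cX_i+\cR_{t+1}(\cB_i)\},\\
\mu_i&=\min\{t\ge0: A^tw_i\in\cR_{t+1}(\cB_i)\},\\
k_i&=\dim\cR_n(\cB_i)-\dim\cB_i ,
\end{align*}
with $\min\emptyset=\infty$. The number $a_i$ is always finite, and $a_i\le\mu_i$.

\begin{cor}
\label{Cor:Formula}
Assume $\dim\cL_i\le1$ for all $i$. Some nondegenerate cost decomposes the system at each of the horizons $1,\dots,T$ iff $T\le\tau_i$ for every block with $\cL_i\ne\{0\}$, where
\[
\tau_i=\begin{cases}
0, & a_i=0,\\
a_i+k_i, & a_i\ge1\text{ and }\mu_i>a_i+k_i,\\
\infty, & a_i\ge1\text{ and }\mu_i\le a_i+k_i .
\end{cases}
\]
\end{cor}

In this setting the three criteria are easy to compare. Each requires $a_i\ge1$. In addition, long horizons require $\mu_i<\infty$, all horizons require $\mu_i\le a_i+k_i$, and infinitely many discount factors (for a stabilizable system) require $\mu_i=a_i$.

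\begin{remark}
Remark 4 in the arXiv version of \cite{TT} states that a decomposition at one horizon passes to all shorter ones. Example \ref{Ex:Sets} shows that this can fail for singular $A$, and with it the ``only if'' half of \cite[Lemma 1]{TT}. The condition in that lemma describes decomposition at each of the horizons $1,\dots,T$, which is the property in Theorem \ref{Thm:Short}. We use neither statement.
\end{remark}

\section{Derivation of Results}
\label{Sec:Derivation}

We start with the reduction to quadratic costs.

\begin{proof}[Proof of Lemma \ref{Lemma:Hessian}]
The quadratic part $q(x)=\lim_{\epsilon\to0}\epsilon^{-2}g(\epsilon x)$ is additive over the blocks, so it is a cost. The limit is uniform on bounded sets. Write $J^*_g$ and $J^*_q$ for the two optimal costs, and fix $x$.

The value $J_q^*(x)$ is approached by bounded trajectories. In the discounted case, follow a trajectory of finite cost for $s$ steps and then apply a stabilizing feedback. The new tail costs $O(\alpha^s|x_s|^2)$, which tends to $0$. Scaling bounded trajectories by $\epsilon$ gives
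\[
\limsup_{\epsilon\downarrow0}\epsilon^{-2}J_g^*(\epsilon x)\le J_q^*(x)<\infty .
\]

Since $g$ decomposes the system, there are $(\oplus_i\cB_i)$-trajectories $x^\epsilon$ from $\epsilon x$ of $g$-cost at most $J_g^*(\epsilon x)+\epsilon^3$. For each fixed time $t$ counted in the cost, $g(x^\epsilon_t)=O(\epsilon^2)$. Nondegeneracy gives first $x_t^\epsilon\to0$ and then $x_t^\epsilon=O(\epsilon)$. Along a diagonal subsequence, $x^\epsilon/\epsilon$ converges termwise to a $(\oplus_i\cB_i)$-trajectory from $x$. By Fatou's lemma, its $q$-cost is at most $J_q^*(x)$.
\end{proof}

From now on we usually work in one block, and drop the index $i$ from everything except $\cX_i$, $\cB_i$ and $\cW_i$. Costs will be constructed block by block and then added.

A \emph{path from} $z\in\cZ$ is a $\cB_i$-trajectory in $\cX_i$ with $Ex_0=z$. Equivalently, $Ex_0=z$ and $Ex_{t+1}=Fx_t$ for all $t\ge0$. Let $\cN_t$ be the subspace of those $z$ from which some path has $x_t=0$. Such a path can be continued by zeros, so $\{0\}=\cN_0\subseteq\cN_1\subseteq\cdots$. Put $\cN=\bigcup_t\cN_t$. The values $x_t$ of the paths from $Ex$ fill the affine space $A^tx+\cR_{t+1}(\cB_i)$, so
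\begin{equation}
\label{Eq:Nt}
Ex\in\cN_t\iff A^tx\in\cR_{t+1}(\cB_i).
\end{equation}

\begin{prop}
\label{Prop:Null}
\begin{enumerate}[(a)]
\item We have $F\cB_i\subseteq\cN$, and some private closed-loop map $\Phi_*=F\Pi_*$ has $\ker\Phi_*^t=\cN_t$ for all $t$. Write its Fitting decomposition as $\cZ=\cN\oplus\cM$, and let $P$ be the projection onto $\cM$ along $\cN$. Then $\cM\subseteq\cY$ and
\begin{equation}
\label{Eq:Autonomous}
PFx=\Phi_*PEx,\qquad x\in\cX_i .
\end{equation}
\item In the given block, \K{1} holds iff $\cL\cap\cY=\{0\}$, and \K{n} holds iff $\cL\subseteq\cN$. All the conditions \K{t} hold iff
\begin{equation}
\label{Eq:Split}
y\in\cY,\ w\in\cL,\ y+w\in\cN_t\quad\Longrightarrow\quad w\in\cN_t\qquad\text{for all }t\ge0 .
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(a) The inclusion $F\cB_i\subseteq\cN$ follows from (\ref{Eq:Nt}) and the Cayley--Hamilton theorem. Each $z\in\cN_{t+1}$ has a preimage $x$ under $E$ with $Fx\in\cN_t$. Define $\Pi_*$ by such preimages on a basis of $\cN$ adapted to the flag $(\cN_t)$, and extend it to a right inverse of $E$. Then $\cN_t\subseteq\ker\Phi_*^t$. The reverse inclusion holds for every private closed-loop map $\Phi=F\Pi$, because $(\Pi\Phi^sz)_{s\ge0}$ is a path from $z$. Also $\cM=\Phi_*\cM\subseteq\cY$. Finally, $x-\Pi_*Ex\in\cB_i$ gives $Fx-\Phi_*Ex\in\cN$, and (\ref{Eq:Autonomous}) follows.

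(b) Let $\cK_t(\cS)$ be the set of states in $\cX_i$ that inputs in $\cS$ steer to $0$ in $t$ steps. Then $\cN_t=E\cK_t(\cB_i)$. If $\cK_t(\cW_i)=\cK_t(\cB_i)$, as is the case for $t=0$, then
\[
\cK_{t+1}(\cB_i)=F^{-1}\cN_t,\qquad \cK_{t+1}(\cW_i)=F^{-1}(\cN_t+\cL).
\]
These are equal iff $\cY\cap(\cN_t+\cL)\subseteq\cN_t$, which is equivalent to the implication in (\ref{Eq:Split}) for this $t$. This proves the first claim and, by induction, the third.

The subspace $\cR_n(\cW_i)$ is $A$-invariant, so the Fitting decomposition of $A$ gives $A^n\cX_i\cap\cR_n(\cW_i)=A^n\cR_n(\cW_i)$. Hence \K{n} is equivalent to $A^n\cW_i\subseteq\cR_n(\cB_i)$. By (\ref{Eq:Nt}), this means $\cL\subseteq\cN$.
\end{proof}

Now let $g$ be quadratic. For $t\ge0$ and any $\alpha>0$, define
\[
V_t(z)=\min\sum_{s<t}g(x_s),\qquad V^\alpha(z)=\inf\sum_{s\ge0}\alpha^sg(x_s),
\]
over the paths from $z$. Then $\bar J_i^*(x)$ equals $g(x)+V_T(Fx)$ or $g(x)+\alpha V^\alpha(Fx)$. We recall the usual least-squares facts. We have $V_0=0$ and
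\begin{equation}
\label{Eq:Riccati}
V_t(z)=\min_{Ex=z}\,[\,g(x)+V_{t-1}(Fx)\,].
\end{equation}
For $t\ge1$, $V_t$ is a positive definite quadratic form. The minimizer $\Pi_tz$ in (\ref{Eq:Riccati}) is unique and linear in $z$, and we put $\Phi_t=F\Pi_t$. A path $x$ from $z$ is optimal for $V_t$ iff $\sum_{s<t}g(x_s,\xi_s)=0$ for every path $\xi$ from $0$. In that case
\begin{equation}
\label{Eq:Pairing}
\sum_{s<t}g(x_s,\xi_s)=V_t(z,\tilde z)\quad\text{for every path $\xi$ from any $\tilde z$.}
\end{equation}

If $V^\alpha$ is finite, it is a positive definite quadratic form that solves
\begin{equation}
\label{Eq:Bellman}
V(z)=\min_{Ex=z}\,[\,g(x)+\alpha V(Fx)\,].
\end{equation}
Conversely, any positive definite quadratic solution $V$ equals $V^\alpha$. Indeed, following the minimizer gives $V^\alpha\le V$. Along any path of finite cost we have $\alpha^tV(Ex_t)\to0$, which gives $V\le V^\alpha$.

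\begin{prop}
\label{Prop:Orth}
Let $g$ be quadratic. Either notion of decomposition holds at horizon $T$ iff every block satisfies
\begin{equation}
V_t(\cL,\ \Phi_{t+1}\cdots\Phi_T\cY)=0,\qquad 1\le t\le T, \tag{$\mathrm{O}_T$}
\end{equation}
where the product is empty for $t=T$. If $(A,B)$ is stabilizable, either notion holds at discount factor $\alpha$ iff, in every block, $V^\alpha$ is finite and $V^\alpha(\cL,\cY)=0$.
\end{prop}

\begin{proof}
\emph{Necessity.} Either notion implies $J^*=\bar J_i^*$ on $\cX_i$. For the first this is immediate. For the second, take $x\in\cX_i$. The other projected subproblems start at $0$, so their optimal inputs have $\rho_jBu_{j,t}=0$. Hence some optimal input of the full problem has $Bu_t\in\cB\cap\cX_i$ for all $t$.

The optimal $\cB_i$-trajectory from $x\in\cX_i$ is thus optimal for the full problem. Its last $t$ states form the optimal path from $y=\Phi_{t+1}\cdots\Phi_TFx$. Add $\epsilon b$, with $b\in\cB$, to the input that precedes these states, and reoptimize the private inputs from that step on. The cost of the last $t$ states becomes
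\[
V_{i,t}(y+\epsilon E_i\rho_ib)+\epsilon^2\sum_{j\ne i}V_{j,t}(E_j\rho_jb).
\]
This is minimal at $\epsilon=0$, so $V_{i,t}(y,E_i\rho_ib)=0$, which is \Or{T}. In the discounted case, $V^\alpha(Ex)\le\bar J_i^*(x)=J^*(x)<\infty$ in every block. The same perturbation of the first input gives $V^\alpha(\cL,\cY)=0$.

\emph{Sufficiency.} We claim that the optimal $\cB_i$-trajectory from $x$ is optimal among $\cW_i$-trajectories. The difference of two $\cW_i$-trajectories from $x$ is a sum of sequences that vanish up to some time and then follow a path from an element of $\cL$. At horizon $T$, (\ref{Eq:Pairing}) and \Or{T} show that the derivative of the cost in each such direction is zero. The claim follows by convexity.

In the discounted case, every $\cW_i$-trajectory has $Ex_{t+1}\in Fx_t+\cL$. Orthogonality gives
\[
\bar J_i^*(x_t)=g(x_t)+\alpha V^\alpha(Fx_t)\le g(x_t)+\alpha V^\alpha(Ex_{t+1})\le g(x_t)+\alpha\bar J_i^*(x_{t+1}).
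\]
If the trajectory has finite cost, then $\alpha^t\bar J_i^*(x_t)\to0$, and iterating this inequality proves the claim.

Both inequalities in (\ref{Eq:Sandwich}) are therefore equalities. By strict convexity the optimal $\cW_i$-trajectory is unique, so every optimal input of a projected subproblem has $\rho_iBu_{i,t}\in\cB_i$. The sum of these vectors lies in $\cB$ and generates an optimal trajectory of the full problem. Thus both notions hold.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma:Notions}]
This is contained in Proposition \ref{Prop:Orth}.
\end{proof}

The increments $\Delta_t=V_{t+1}-V_t$ are positive semidefinite. Their kernels $\cD_t$ are the constant directions of \cite{Rappaport,GK,CA}. The next proposition is classical in substance, and we prove the form that we need.

\begin{prop}
\label{Prop:Constant}
Let $0\le t\le s$ and $s\ge1$. Then $z\in\cD_t$ iff the optimal path for $V_s(z)$ has $Ex_t=0$, and in that case $V_s(z,\cdot)=V_t(z,\cdot)$. Moreover, $\cD_t=\ker\Phi_s^t\subseteq\cN_t$.
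\end{prop}

\begin{proof}
Suppose that the optimal path for $V_s(z)$ has $Ex_t=0$. We may take it to vanish from time $t$ on. The orthogonality criterion preceding (\ref{Eq:Pairing}) then shows that it is optimal for $V_l(z)$ for every $l\ge t$. Hence $V_l(z)=V_t(z)$, and $z\in\cD_t$. Since $V_s-V_t$ is positive semidefinite, $V_s(z,\cdot)=V_t(z,\cdot)$.

Conversely, let $z\in\cD_t$. The optimal path for $V_{t+1}(z)$ satisfies $V_{t+1}(z)\ge V_t(z)+g(x_t)$, so $x_t=0$. By the first paragraph, its continuation by zeros is optimal for $V_s(z)$.

Deleting the first term of the optimal path for $V_s(z)$ leaves the optimal path for $V_{s-1}(\Phi_sz)$. Thus $\cD_t=\Phi_s^{-1}\cD_{t-1}$ for $1\le t\le s$. As $\cD_0=\{0\}$, the last claim follows.
\end{proof}

In particular, $\cD_t$ is the same subspace $\cD$ for all $t\ge d$. We can now treat long horizons.

\begin{proof}[Proof of Theorem \ref{Thm:Fixed}(a)]
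Assume \Or{T} for some $T\ge d$. We first show that
\begin{equation}
\label{Eq:LinD}
\cL\subseteq\cD .
\end{equation}
We may suppose $\cD\ne\cZ$. Then $\cD=\ker\Phi_T^d$ has dimension at most $d-1$. It therefore equals $\ker\Phi_T^{d-1}$, and $\cD_{T-1}=\cD$. Let $\cZ=\cD\oplus\cS$ be the Fitting decomposition of $\Phi_T$. Since $\cS=\Phi_T\cS$, the subspace $\cS$ lies in both $\cY$ and $\Phi_T\cY$. Condition \Or{T} gives $V_T(\cL,\cS)=0$ and $V_{T-1}(\cL,\cS)=0$, the latter trivially if $T=1$. So $\cL$ is $\Delta_{T-1}$-orthogonal to $\cS$, and also to $\cD=\ker\Delta_{T-1}$. Hence $\cL\subseteq\ker\Delta_{T-1}$, proving (\ref{Eq:LinD}).

By (\ref{Eq:LinD}) and Proposition \ref{Prop:Constant}, $V_t(w,\cdot)$ is independent of $t\ge d$ for $w\in\cL$. Therefore
\begin{equation}
\label{Eq:Eventually}
V_t(\cL,\cY)=0\quad\text{for all }t\ge d .
\end{equation}

It remains to show that \Or{s} and \Or{s+1} are equivalent for each $s\ge d$. The first implies the second by (\ref{Eq:Eventually}) and $\Phi_{s+1}\cY\subseteq\cY$. Conversely, assume \Or{s+1}. The Fitting decomposition of $\Phi_{s+1}$ gives
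\[
\cY=(\cY\cap\cD)+\Phi_{s+1}\cY .
\]
On the second summand, the equations of \Or{s} are part of \Or{s+1}. For $y\in\cY\cap\cD=\cY\cap\cD_s$, the vector $y_t=\Phi_{t+1}\cdots\Phi_sy$ lies in $\cY\cap\cD_t$. Hence $V_t(w,y_t)=V_s(w,y_t)=0$ for $w\in\cL$, by Proposition \ref{Prop:Constant} and (\ref{Eq:Eventually}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Long}]
Clearly (b) $\Rightarrow$ (a). Assume (a). By Lemma \ref{Lemma:Hessian} the cost may be taken quadratic. Since $V_T$ is positive definite and $V_T(\cL,\cY)=0$, we have $\cL\cap\cY=\{0\}$. By (\ref{Eq:LinD}), $\cL\subseteq\cN$. Proposition \ref{Prop:Null}(b) gives (c).

Assume (c), and choose a complement $\hat\cL\supseteq\cL$ of $\cY\cap\cN$ in $\cN$. Each $x\in\cX_i$ can be written uniquely as
\[
x=\Pi_*(y+w+z)+u,\qquad y\in\cY\cap\cN,\quad w\in\hat\cL,\quad z\in\cM,\quad u\in\cB_i .
\]
Then $Fx=y^++\Phi_*z$, where $y^+=\Phi_*(y+w)+Fu\in\cY\cap\cN$. Let $S(y)=\sum_{t\ge0}|\Phi_*^ty|^2$, a finite sum, and define
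\[
g(x)=S(y)-S(y^+)+|z|^2+\gamma\,(|w|^2+|u|^2).
\]
On the subspace $w=u=0$ this equals $|y|^2+|z|^2$. It is therefore positive definite for large $\gamma$.

Along a $\cW_i$-trajectory we have $y_{t+1}=y_t^+$ and $z_{t+1}=\Phi_*z_t$, while the pairs $(w_t,u_t)\in\cL\times\cB_i$, $t\ge1$, are free. At horizon $d$ the total cost telescopes to
\[
\Big[g(x_0)+S(y_1)+\sum_{t=1}^d|z_t|^2\Big]-S(y_d^+)+\gamma\sum_{t=1}^d(|w_t|^2+|u_t|^2).
\]
The bracket depends only on $x_0$. Since $\Phi_*^dy_1=0$, the vector $y_d^+$ is a linear function of the free variables. The remaining terms thus form a homogeneous quadratic in those variables. It is bounded below, so it is minimal when they all vanish, and that choice gives a $\cB_i$-trajectory. Hence $J_i^*=\bar J_i^*$ in every block. By (\ref{Eq:Sandwich}) the system is decomposed at horizon $d$, and Theorem \ref{Thm:Fixed}(a) gives (b).
\end{proof}

We turn to discounting. The idea is to continue the orthogonality relation analytically to $\alpha\to\infty$, where the growth of $V^\alpha(z)$ reveals the minimum time from $z$ to the origin. Uncontrollable modes can obstruct this continuation, so we keep track of them. By (\ref{Eq:Autonomous}), every path from $z$ has $PEx_t=\Phi_*^tPz$. Hence, for some $c>0$ depending only on $g$ and the system,
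\begin{equation}
\label{Eq:Lower}
V^\alpha(z)\ge c\sum_{t\ge0}\alpha^t|\Phi_*^tPz|^2 .
\end{equation}

\begin{prop}
\label{Prop:Analytic}
Let $g$ be quadratic, let $\cM_0\subseteq\cM$ be $\Phi_*$-invariant, and put $\cZ_0=\cN\oplus\cM_0$. Let $\alpha_0=\varrho^{-2}$, where $\varrho$ is the spectral radius of $\Phi_*|_{\cM_0}$, with $\alpha_0=\infty$ if $\cM_0=\{0\}$.
\begin{enumerate}[(a)]
\item $V^\alpha$ is finite on $\cZ_0$ iff $\alpha<\alpha_0$.
\item For $z,\tilde z\in\cZ_0$, the function $\alpha\mapsto V^\alpha(z,\tilde z)$ on $(0,\alpha_0)$ has finitely many zeros or vanishes identically.
\item If $(A,B)$ is stabilizable and $\cL\subseteq\cN$, then $V^\alpha$ is finite on $\cZ$ for all $\alpha\in(0,1)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) For $\alpha<\alpha_0$ and $z\in\cZ_0$, the path $(\Pi_*\Phi_*^tz)_{t \ge 0}$ has finite cost. The converse follows from (\ref{Eq:Lower}).

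(b) By (\ref{Eq:Autonomous}), $F$ maps $E^{-1}\cZ_0$ into $\cZ_0$. So $V^\alpha|_{\cZ_0}$ is the unique positive definite solution of (\ref{Eq:Bellman}) on $\cZ_0$. That equation is rational in $(V,\alpha)$. By the Tarski--Seidenberg theorem \cite{BCR}, the zero set in question is a finite union of points and intervals. It therefore suffices to show that $V^\alpha|_{\cZ_0}$ is real analytic in $\alpha$.

Let $\Pi$ be the minimizer in (\ref{Eq:Bellman}), and let $\Phi=F\Pi$ on $\cZ_0$. Both $V^\alpha$ and $V^\alpha-\alpha\Phi'V^\alpha\Phi=g\circ\Pi$ are positive definite, so $\sqrt\alpha\,\Phi$ has spectral radius less than $1$. The derivative of the right side of (\ref{Eq:Bellman}) with respect to $V$ is $H\mapsto\alpha\Phi'H\Phi$, which thus does not have the eigenvalue $1$. The analytic implicit function theorem gives a local analytic branch of positive definite solutions. By uniqueness, this branch is $V^\alpha$.

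(c) Every $x\in\cX_i$ starts a $\cW_i$-trajectory tending to $0$, namely the $i$th component of a stabilized trajectory. Since $P\cL=\{0\}$, (\ref{Eq:Autonomous}) gives $PEx_t=\Phi_*^tPEx$ along it. So $\Phi_*|_\cM$ has spectral radius less than $1$, and (a) applies with $\cM_0=\cM$.
\end{proof}

\begin{prop}
\label{Prop:MinTime}
Let $g$ be quadratic. If $V^\alpha$ is finite and $V^\alpha(\cL,\cY)=0$ for infinitely many $\alpha$, then $\cL\subseteq\cN$ and (\ref{Eq:Split}) holds.
\end{prop}

\begin{proof}
Let $\cM_0$ be the smallest $\Phi_*$-invariant subspace containing $P\cL$, so that $\cL\subseteq\cZ_0$. By Proposition \ref{Prop:Analytic}, $V^\alpha(\cL,\cY\cap\cZ_0)=0$ for all $\alpha<\alpha_0$. Hence
\begin{equation}
\label{Eq:Pyth}
V^\alpha(w)\le V^\alpha(w+y),\qquad w\in\cL,\quad y\in\cY\cap\cZ_0,\quad 0<\alpha<\alpha_0 .
\end{equation}

Suppose $\cM_0\ne\{0\}$. As $\Phi_*$ is invertible on $\cM$, we have $\alpha_0<\infty$. Take $y=-Pw$ in (\ref{Eq:Pyth}). Since $w-Pw\in\cN$, the right side is bounded by a polynomial in $\alpha$. Letting $\alpha\uparrow\alpha_0$ in (\ref{Eq:Lower}), we obtain $\sum_t\alpha_0^t|\Phi_*^tz|^2<\infty$ for all $z\in P\cL$. The vectors with this property form an invariant subspace, which must contain $\cM_0$. This is impossible, because $\sqrt{\alpha_0}\,\Phi_*|_{\cM_0}$ has spectral radius $1$.

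Thus $\cL\subseteq\cN=\cZ_0$, and (\ref{Eq:Pyth}) holds for all $\alpha>0$. Let $y\in\cY$ and $w\in\cL$ satisfy $y+w\in\cN_t$. Then $y\in\cY\cap\cN$. Some path from $y+w$ vanishes from time $t$ on, so
\[
V^\alpha(w)\le V^\alpha(y+w)=O(\alpha^{t-1})\qquad(\alpha\to\infty).
\]
If $w\notin\cN_t$, the values $x_t$ of the paths from $w$ form an affine subspace that misses $0$. Then $V^\alpha(w)\ge c_1\alpha^t$ for some $c_1>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Fixed}(b)]
By Propositions \ref{Prop:Orth} and \ref{Prop:MinTime}, $\cL\subseteq\cN$ in every block. By Proposition \ref{Prop:Analytic}(c), $V^\alpha$ is finite for all $\alpha\in(0,1)$. Part (b) of that proposition, with $\cM_0=\cM$, extends $V^\alpha(\cL,\cY)=0$ to all these $\alpha$. Now apply Proposition \ref{Prop:Orth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Discount}]
Clearly (b) $\Rightarrow$ (a). The implication (a) $\Rightarrow$ (c) follows from Lemma \ref{Lemma:Hessian} and Propositions \ref{Prop:Orth}, \ref{Prop:MinTime} and \ref{Prop:Null}(b).

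Assume (c), so that $\cL\subseteq\cN$ and (\ref{Eq:Split}) holds. Take a basis of $\cL$ adapted to the flag $(\cL\cap\cN_t)$. From each basis vector, choose a path that reaches $0$ as early as possible and stays there. Extending linearly gives paths $\xi(w)$ from $w\in\cL$, with $\xi_t(w)=0$ whenever $w\in\cN_t$.

Put $\cH_{-1}=\cX_i$ and $\cH_t=A\cH_{t-1}+\cB_i$. These subspaces decrease. For $t\ge0$, $\cH_t$ is the set of values $x_t$ of paths from elements of $\cY$, and $\xi_t(\cL)\subseteq\cH_{t-1}$. We claim that $\xi_t(\cL)\cap\cH_t=\{0\}$. Indeed, suppose $\xi_t(w)=x_t$ for a path $x$ from $y\in\cY$. Then $w-y\in\cN_t$, so $w\in\cN_t$ by (\ref{Eq:Split}), and $\xi_t(w)=0$.

For each $t\ge0$, choose a complement of $\cH_t$ in $\cH_{t-1}$ that contains $\xi_t(\cL)$. The space $\cX_i$ is the direct sum of these complements and $\bigcap_t\cH_t$. Let $g$ be a positive definite form that makes this sum orthogonal. Then $g(\xi_t(\cL),\cH_t)=0$ for all $t$.

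For $y\in\cY$ and $w\in\cL$, the paths from $y+w$ are the sequences $x+\xi(w)$ with $x$ a path from $y$. At every time,
\[
g(x_t+\xi_t(w))=g(x_t)+g(\xi_t(w)).
\]
Hence $V(y+w)=V(y)+V(w)$ for $V=V_t$ and for $V=V^\alpha$. The latter is finite by Proposition \ref{Prop:Analytic}(c). Proposition \ref{Prop:Orth} gives (b).
\end{proof}

It remains to treat all horizons up to $T$. By Proposition \ref{Prop:Orth}, a quadratic cost decomposes the system at each of the horizons $1,\dots,T$ iff $V_t(\cL,\cY)=0$ for $t\le T$ in every block. Equivalently,
\begin{equation}
\label{Eq:Increments}
\Delta_t(\cL,\cY)=0,\qquad 0\le t<T .
\end{equation}
These equations are nonlinear in $g$. They become linear when departures from a given feedback are infinitely expensive, and we solve them by perturbing from that limit.

\begin{proof}[Proof of Theorem \ref{Thm:Short}]
Statements (a) and (b) are equivalent by Lemma \ref{Lemma:Hessian}. The final claim of the theorem follows from Theorem \ref{Thm:Fixed}(a).

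Assume (b), and take $\Phi=\Phi_T$. Suppose $\Phi^tw=\Phi^ty$ with $w\in\cL$, $y\in\cY$ and $t<T$. By Proposition \ref{Prop:Constant}, $w-y\in\cD_t$. By (\ref{Eq:Increments}), $\Delta_t(w)=\Delta_t(w,w-y)=0$. Hence $w\in\cD_t$ and $\Phi^tw=0$, which proves (c).

Assume (c), with $\Phi=F\Pi$. For a quadratic form $Q$ on $\cZ$ and $\epsilon>0$, define
\begin{equation}
\label{Eq:Family}
g(\Pi z+u)=Q(z)-2\sum_{l=0}^{T-1}Q(\Phi^{l+1}z,\Phi^lFu)+\epsilon^{-1}|u|^2,\qquad z\in\cZ,\ u\in\cB_i .
\end{equation}
This is positive definite when $Q$ is near a given positive definite form and $\epsilon$ is small.

The middle term is chosen so that, whenever $g$ is positive definite,
\begin{equation}
\label{Eq:Kernel}
\ker\Phi^t\subseteq\cD_t,\qquad t\le T .
\end{equation}
To see this, let $\Phi^tz=0$. Write the paths from $z$ as $x_s=\Pi z_s+u_s$, with $z_0=z$ and $z_{s+1}=\Phi z_s+Fu_s$. At the path with all $u_s=0$, the derivative of $\sum_{s<t}g(x_s)$ with respect to $u_j$, $j<t$, in the direction $u$ is
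\[
-2\sum_{0\le l<T}Q(\Phi^{j+l+1}z,\Phi^lFu)+2\sum_{0\le l<t-j-1}Q(\Phi^{j+l+1}z,\Phi^lFu).
\]
This is zero, because the terms with $j+l+1\ge t$ vanish. The path is therefore optimal for $V_t(z)$. It has $Ex_t=0$, and Proposition \ref{Prop:Constant} gives (\ref{Eq:Kernel}).

Choose complements $\cL^{(t)}$ of $\cL\cap\ker\Phi^t$ in $\cL$, and $\cY^{(t)}$ of $\cY\cap\ker\Phi^t$ in $\cY$. By (\ref{Eq:Kernel}), the equations (\ref{Eq:Increments}) reduce to
\[
\Theta(Q,\epsilon):=\big(\Delta_t|_{\cL^{(t)}\times\cY^{(t)}}\big)_{0\le t<T}=0 .
\]
Write the middle term of (\ref{Eq:Family}) as $2z'Su$, where $S$ is linear in $Q$, and let $G=F|_{\cB_i}$. In orthonormal bases, (\ref{Eq:Riccati}) reads
\[
V_{t+1}=Q+\Phi'V_t\Phi-\epsilon\,(S+\Phi'V_tG)(I+\epsilon G'V_tG)^{-1}(S+\Phi'V_tG)' .
\]
So $\Theta$ extends smoothly across $\epsilon=0$. There $\Delta_t(w,y)=Q(\Phi^tw,\Phi^ty)$, and $\Theta(\cdot,0)$ is linear.

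We claim that $\Theta(\cdot,0)$ attains every tuple of bilinear forms, and does so at a positive definite $Q$. The map $\Phi^t$ identifies $\cL^{(t)}$ with $\Phi^t\cL$ and $\cY^{(t)}$ with $\Phi^t\cY$. So we must prescribe $Q$ on each product $\Phi^t\cL\times\Phi^t\cY$. Start with any positive definite form on $\Phi^{T-1}\cY$, and proceed downward in $t$. Given $Q$ on $\Phi^t\cY$, condition (\ref{Eq:Heads}) lets us extend it to $\Phi^t\cY\oplus\Phi^t\cL$ with the prescribed off-diagonal block. A large diagonal block on $\Phi^t\cL$ keeps it positive definite. This direct sum lies in $\Phi^t\cZ\subseteq\Phi^{t-1}\cY$ for $t\ge1$. We can thus extend $Q$ to a positive definite form on $\Phi^{t-1}\cY$, or on $\cZ$ if $t=0$. This proves the claim.

Hence $\Theta(Q_0,0)=0$ for some positive definite $Q_0$, and the derivative of $\Theta$ in $Q$ at $(Q_0,0)$ is surjective. The implicit function theorem gives $Q_\epsilon\to Q_0$ with $\Theta(Q_\epsilon,\epsilon)=0$. For small $\epsilon>0$, the corresponding cost (\ref{Eq:Family}) is positive definite and satisfies (\ref{Eq:Increments}).
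\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:Formula}]
Blocks with $\cL=\{0\}$ satisfy (\ref{Eq:Heads}) trivially. In any other block, let $w=Ew_i$. By (\ref{Eq:Nt}), $a$ is the least $t$ with $w\in\cY+\cN_t$, and $\mu$ is the least $t$ with $w\in\cN_t$. If $a=0$, then (\ref{Eq:Heads}) fails at $t=0$. So let $a\ge1$.

Put $G=F|_{\cB_i}$. If $\Phi$ is one private closed-loop map, the others are the maps $\Phi+GK$ with $K:\cZ\to\cB_i$ linear. The reachable subspace of $(\Phi,G)$ is $\cC=E\cR_n(\cB_i)$. It lies in $\cY$ and has dimension $k$.

\emph{Upper bound.} Write $w=y+z$ with $y\in\cY$ and $z\in\cN_a$. For every private closed-loop map, $\Phi^az\in\cC$. Hence
\[
\Phi^{a+k}z\in\Phi^k\cC=\Phi^{a+k}\cC\subseteq\Phi^{a+k}\cY ,
\]
and so $\Phi^{a+k}w\in\Phi^{a+k}\cY$. If (\ref{Eq:Heads}) holds with $T>a+k$, then $\Phi^{a+k}w=0$, which forces $\mu\le a+k$.

\emph{Lower bound.} We use the Kronecker--Brunovsk\'y form of the pair $(\Phi,G)$ \cite{Gantmacher,Brunovsky}. It provides a map $\Phi_0=\Phi+GK$ that leaves a complement $\hat\cZ$ of $\cC$ invariant and is nilpotent on $\cC$. Moreover, $\cC$ has a basis of Jordan chains $f,\Phi_0f,\dots$ whose first vectors, or \emph{heads}, form a basis of the range of $G$.

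Split $\hat\cZ$ into nilpotent Jordan chains and a part on which $\Phi_0$ is invertible, and complete the basis accordingly. Then $\cY$ is spanned by all basis vectors except the heads in $\hat\cZ$. Also $\cN_t=\ker\Phi_0^t$, since $\sum_{j<t}\Phi_0^jG\cB_i$ meets $\Phi_0^t\cZ$ only in $0$. Therefore $a$ is the greatest length of a chain in $\hat\cZ$ whose head has a nonzero coefficient in $w$. Let $f$ be the head of such a chain of length $a$.

As in Heymann's lemma \cite{Heymann}, join this chain and all the chains of $\cC$ into one nilpotent chain of length $a+k$ with head $f$, by sending the last vector of each to the head of the next. The resulting map $\Phi$ differs from $\Phi_0$ by a map into the range of $G$, so it is a private closed-loop map. For $t<a+k$, the coefficient of $\Phi^tf$ in $\Phi^tz$ equals the coefficient of $f$ in $z$. This is nonzero for $z=w$ and zero for $z\in\cY$. So (\ref{Eq:Heads}) holds with $T=a+k$.

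Finally, let $\mu\le a+k$. Then $\Phi^{a+k}$ annihilates the long chain. It also annihilates the remaining component of $w$, on whose invariant summand $\Phi=\Phi_0$. Hence $\Phi^{a+k}w=0$, and (\ref{Eq:Heads}) holds for every $T$.
\end{proof}

\section{Illustrative Examples}
\label{Sec:Examples}

In the first three examples $\cX=\cX_1\oplus\mathbb{R}$. On the second block, $A=0$ and the cost is the square of the state. The matrix $B$ has one shared column $(w,1)$, and any other column lies in $\cX_1$. Since $\cY_2=\{0\}$, only the first block matters. All three systems are stabilizable.

The first example realizes every finite or cofinite set of horizons, and every finite set of discount factors.

\begin{example}
\label{Ex:Sets}
Let $\cX_1$ have basis $e_0,\dots,e_N$, with $Ae_t=e_{t+1}$ for $t<N$ and $Ae_N=0$. Let $w=e_0$, with no private inputs. Take $g$ tridiagonal, with arbitrary entries $g(e_t,e_{t+1})=c_t$ and a large diagonal. Put $c_t=0$ for $t\ge N$. Then $V_t(e_0,e_1)=c_0+\dots+c_{t-1}$, and $V_t(e_0,e_j)=0$ for $j\ge2$.

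By Proposition \ref{Prop:Orth}, $g$ decomposes the system at horizon $T$ iff $\sum_{t<T}c_t=0$. Likewise, it does so at discount factor $\alpha$ iff $\sum_tc_t\alpha^t=0$. Both $N$ and the $c_t$ are at our disposal. For $N=2$ and $c_0=-c_1=1$, the system is decomposed at every horizon except $T=1$.
\end{example}

The next example shows that $d$ cannot be replaced by $d-1$ in Theorems \ref{Thm:Fixed} and \ref{Thm:Long}. It also shows that no absolute constant can replace ``infinitely many'' in Theorem \ref{Thm:Discount}.

\begin{example}
\label{Ex:Sharp}
Modify the preceding system by setting $Ae_N=e_N$. Then $d=N+1$, and \K{n} fails. If $g$ makes the basis orthonormal, then $V_t(e_0,e_j)=\max\{t-N,0\}$ for $j\ge1$. So $g$ decomposes the system exactly at the horizons $T\le d-1$.

Now take any $\alpha_1,\dots,\alpha_N\in(0,1)$, and expand
\[
\frac{\prod_j(\alpha-\alpha_j)}{1-\alpha}=\sum_{t\ge0}c_t\alpha^t ,
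\]
so that $c_t=c_N>0$ for $t\ge N$. Put $g(e_s,e_t)=c_s$ for $s<t$ and $g(e_N)=c_N$, and take the other diagonal entries large. Then $V^\alpha(e_0,e_j)=\sum_tc_t\alpha^t$ for $j\ge1$. This cost decomposes the system exactly at $\alpha_1,\dots,\alpha_N$.
\end{example}

The third example separates the three classes of systems.

\begin{example}
On $\cX_1=\mathbb{R}^4$, let $Ax=(x_2+x_4,\,x_3,\,0,\,0)$, with private column $e_3$ and $w=e_4$. Take
\[
g(x)=(x_1+x_2)^2+x_2^2+x_4^2+(x_2+x_3-x_4)^2 .
\]
In the coordinates $(x_1,x_2,x_4)$ on $\cZ$, $\cY$ is the plane $x_4=0$ and $\cL$ is the $x_4$-axis. We have $V_1=(x_1+x_2)^2+x_2^2+x_4^2$. By (\ref{Eq:Riccati}) and (\ref{Eq:Bellman}), each $V_t$ with $t\ge1$, and each $V^\alpha$, equals $V_1$ plus a nonnegative form in $(x_2,x_4)$. Its restriction to $\cY$ is thus $x_1^2+2x_1x_2+\kappa x_2^2$ with $\kappa\ge2$. For such a form $V$,
\[
\min_{x_3}\,[\,g(x)+\alpha V(Fx)\,]=V_1+(x_2-x_4)^2+\alpha(x_2+x_4)^2-\frac{\big((1+\alpha)x_2-(1-\alpha)x_4\big)^2}{1+\alpha\kappa}.
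\]
The coefficient of $2x_2x_4$ is $-\alpha(1-\alpha)(\kappa-1)/(1+\alpha\kappa)$. It vanishes at $\alpha=1$ and nowhere in $(0,1)$. So $g$ decomposes the system at every horizon and at no discount factor.

Here $(a,\mu,k)=(1,2,2)$. Since $\mu>a$, no nondegenerate cost works at infinitely many discount factors. If the private column is removed, then $(a,\mu,k)=(1,2,0)$. Some quadratic cost still works at all long horizons, but no nondegenerate cost works at both $T=1$ and $T=2$.
\end{example}

The same distinction appears for ordinary plants whose inputs are penalized.

\begin{example}
Consider $r\ge2$ plants $\xi_{i,t+1}=A_i\xi_{i,t}+B_iu_{i,t}+b_iv_t$ of orders $n_i$, with a common scalar input $v$. Let $A_i$ be invertible and $(A_i,B_i)$ controllable. Take $(\xi_{i,t},u_{i,t-1},v_{t-1})$ as the state of block $i$, so that costs may involve the inputs and cross terms. Then $\cB_i=\{(B_iu,u,0)\}$ and $w_i=(b_i,0,1)$. We find $a_i=1$, $k_i=n_i$ and $\mu_i\le n_i$, with $\mu_i=1$ iff $b_i$ is in the range of $B_i$.

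So, whatever the vectors $b_i$, there is a quadratic cost under which the common actuator is never used, at any horizon. A nondegenerate cost with this property at infinitely many discount factors exists iff the actuator is redundant, in the sense that each $b_i$ is in the range of $B_i$.
\end{example}

Finally, nondegeneracy cannot simply be dropped.

\begin{example}
Let $A=\mathrm{diag}(1/2,0)$, $B=(1,1)'$ and $g(x)=|x_1|+2|x_2|$, with the coordinate axes as blocks. An input $u$ adds $2|u|$ to the cost of the second block at once. It saves at most $|u|(1+\frac12+\frac14+\cdots)$ in the first. So $g$ decomposes the system at every horizon and discount factor, although \K{1} fails.
\end{example}

\section{Future Work}
\label{Sec:Future}

Theorems \ref{Thm:Long} and \ref{Thm:Discount} give rank tests for any number of shared inputs. We have reduced Theorem \ref{Thm:Short} to a rank test only when each block sees at most one shared direction, and an efficient test for (\ref{Eq:Heads}) in general remains to be found. We also do not know how large the finite set in Theorem \ref{Thm:Fixed}(b) can be for a given $d$; Example \ref{Ex:Sharp} gives the lower bound $d-1$. Our necessity proofs rely on real analysis, so finite fields, the main interest of \cite{TT}, call for different arguments.

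\end{document}
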